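# Detect or Compress: The Exact Semantic-Aware Sum Rate of Identical Agents Observing a High-Dimensional Gaussian Mixture with Random Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents observe a hidden class center in independent Gaussian noises and compress their observations separately. A decoder must recover the class label under logarithmic loss and every observation under mean square error (MSE). Shi et al. posed this problem and gave bounds that do not meet. We take $e^{d\eta}$ equiprobable classes in $\mathbb R^d$, with i.i.d. Gaussian centers known to all terminals, and find exact limits per dimension as $d\to\infty$. An agent can detect the label alone when $\eta$ is below the capacity of its observation channel; we exclude the case of equality.

For agents with equal noise variances and equal MSE targets, we determine the sum rate at all semantic and observation distortions. The same characterization holds for unequal agents if all of them can detect. At vanishing semantic distortion, we determine the whole rate region for arbitrary variances and targets. The converses cover every block length and every code designed for the realized centers.

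## I. Introduction

A semantic source consists of a hidden state and a visible signal, each with its own fidelity criterion [2]. Shi, Shao, Wu, Chen and Zhang [1] introduced the multi-terminal version. They concentrated on a finite label under logarithmic loss and Gaussian mixture observations under MSE. They derived an outer bound, studied which constraints are active in it, and proposed that each agent detect the label before compressing. Their bounds leave open what the optimal rate is, when local detection achieves it, and whether an agent that cannot detect has any other use for the class centers.

Exact results are available for related problems. They include the Gaussian CEO problem [4], the sum rate of exchangeable, positively correlated Gaussian sources [5], and the CEO problem under logarithmic loss alone [6]. For a non-Gaussian source in Gaussian noise, the bounds in [7] involve the entropy power of the source, which vanishes for a discrete label. For a single encoder, Wang and Gündüz [8] characterize the rate-distortion function of a Gaussian mixture at distortions below the smallest component variance.

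We answer the three questions for mixtures with exponentially many random centers in high dimension. A spherical version of this model was used in [9] to study learning. The centers form a random channel code, so the agents resemble relays. Optimal rates are known for relays that are *assumed* not to know the codebook [10], [11]. Wu and Xie [12] asked whether knowing it helps. Using uniform convergence over the codebook, they showed that above capacity it does not help a single relay to compress losslessly. Our converse must handle lossy coding, several agents who can decode jointly, MSE constraints, and arbitrarily many samples that share the same centers.

The contributions are as follows. All concern independent noises, fixed $L$, the limit $d\to\infty$, and label rates away from the agents' detection thresholds.

a) We determine the sum rate at all distortions for identical agents with equal MSE targets, and for arbitrary agents that can all detect (Theorem 1).

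b) We determine the entire rate region at vanishing semantic distortion, for any combination of agents (Theorem 2). For $L\ge2$ identical agents whose MSE target is the noise variance, the sum rate jumps by $\frac L2\log\frac L{L-1}$ at the detection threshold, whatever the signal-to-noise ratio (SNR).

c) The main tool is a nonasymptotic comparison between a random set of centers and its prior, uniform over all encoders (Theorem 3). It shows that agents who cannot detect obey the Gaussian information bound even though they know the centers.

Section II states the problem and Section III the characterizations. Section IV gives the bound behind the converses, Section V the coding scheme, and Section VI concludes. The longer proofs are in the appendices.

Logarithms are natural, $x^+=\max\{x,0\}$, and $\mathcal L=\{1,\dots,L\}$. A tuple *dominates* another if it is at least as large in every coordinate. The symbol $o_P(1)$ denotes a term tending to zero in probability.

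## II. Problem Formulation

### A. System Model

Fix $L\ge1$ and positive numbers $P,\eta,\sigma_1^2,\dots,\sigma_L^2$. In dimension $d$, draw $M=\lceil e^{d\eta}\rceil$ centers $\mu_1,\dots,\mu_M$ independently from $\Pi=\mathcal N(0,PI_d)$. They are drawn once and revealed to all terminals. The label $S$ is uniform on $\{1,\dots,M\}$, and agent $i$ observes
$$X_i=\mu_S+N_i,\qquad N_i\sim\mathcal N(0,\sigma_i^2I_d),$$
where $S,N_1,\dots,N_L$ are independent.

A code acts on $k$ independent copies of $(S,X_1,\dots,X_L)$. Agent $i$ maps $X_i^k$ to a message $C_i$ in a finite set $\mathcal C_i$. For each time $\tau$, the decoder uses $C=(C_1,\dots,C_L)$ to output a distribution $\hat S_\tau$ on the labels and vectors $\hat X_{i,\tau}$. The rates and distortions per dimension are
$$R_i=\frac{\log|\mathcal C_i|}{kd},\qquad D_S=\frac1{kd}\sum_\tau\mathbb E\log\frac1{\hat S_\tau(S_\tau)},\qquad D_i=\frac1{kd}\sum_\tau\mathbb E\|X_{i,\tau}-\hat X_{i,\tau}\|^2 .$$
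The expectations are taken with the centers fixed.

### B. Admissibility and Detection

**Definition 1.** A tuple $(R_1,\dots,R_L,D_S,\mathbf D)$ is *admissible* if the following holds for every $\epsilon>0$. With probability tending to one over the centers as $d\to\infty$, some code has all rates and distortions at most $\epsilon$ above those of the tuple. The code and its block length may depend on the centers. Admissibility of $(R,D_S,\mathbf D)$, where $R$ bounds the sum rate, is defined in the same way. The least such $R$ is $R(D_S,\mathbf D)$.

The admissible sets are closed, and they are convex by time sharing.

An asymptotic statement holds *for typical centers* if it holds along every sequence chosen from some sets of configurations whose probabilities tend to one. Countably many such statements can be combined by a diagonal argument. By the usual chi-square estimates, typical centers are distinct and satisfy
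$$\max_m\|\mu_m\|^2=O(d),\qquad \|\mu_S\|^2/d=P+o_P(1).\tag{1}$$

**Definition 2.** Let $\eta_i=\frac12\log(1+P/\sigma_i^2)$. Agent $i$ is *detecting* if $\eta<\eta_i$ and *blind* if $\eta>\eta_i$.

We assume throughout that $\eta\ne\eta_i$ for all $i$. By the random coding theorem, a detecting agent recovers $S$ from $X_i$ with vanishing error probability. A blind agent still knows every center.

## III. Rate-Distortion Characterization

### A. The Sum Rate

For $r_i,g_i\ge0$ and $\mathcal B\subseteq\mathcal L$, put
$$v_i(r_i)=\sigma_i^2(1-e^{-2r_i}),\qquad \gamma_i(r_i)=\frac{1-e^{-2r_i}}{\sigma_i^2},\qquad \Psi_{\mathcal B}(g)=\frac12\log\Big(1+P\sum_{i\in\mathcal B}g_i\Big).$$
Write $\Psi=\Psi_{\mathcal L}(g)$. Here $r_i$ is the rate that agent $i$ spends on its own noise, and $g_i$ is the precision with which it describes the center.

Call $(r,g)$ *allowed* if $g_i=\gamma_i(r_i)$ for every blind agent. A detecting agent may use any $g_i\ge0$. The *operating point* of $(r,g)$ is
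$$\begin{aligned}R&=\sum_i r_i+\min\{\eta,\Psi\},\qquad D_S=(\eta-\Psi)^+,\\ D_i&=\sigma_i^2e^{-2r_i}+\mathbf 1\{\Psi<\eta\}\,Pe^{-2\Psi}\Big[\big(1-\sqrt{g_iv_i(r_i)}\big)^+\Big]^2 .\end{aligned}\tag{2}$$
Let $\mathcal R^\star$ be the closed convex hull of the tuples that dominate the operating point of some allowed pair.

**Theorem 1.** Every tuple in $\mathcal R^\star$ is admissible. Conversely, an admissible $(R,D_S,\mathbf D)$ belongs to $\mathcal R^\star$ in each of the following cases:

a) all agents are detecting;

b) all agents are blind, $\sigma_1=\dots=\sigma_L$, and $D_1=\dots=D_L$.

*Proof.* See Appendix A. ∎

Identical agents with equal targets always fall under one of the two cases. For blind agents of variance $\sigma^2$, let
$$\phi(r)=\tfrac12\log\big(1+LP(1-e^{-2r})/\sigma^2\big).$$
The proof shows that the optimal tradeoff is obtained by time sharing among the points
$$(R,D_S,D)=\begin{cases}\big(Lr+\phi(r),\ \eta-\phi(r),\ \sigma^2e^{-2r}+Pe^{-4r-2\phi(r)}\big),&\phi(r)<\eta,\\[2pt] \big(Lr+\eta,\ 0,\ \sigma^2e^{-2r}\big),&\phi(r)\ge\eta.\end{cases}$$
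The rate and MSE on the first branch are those of the jointly Gaussian problem [5]. On the second branch the decoder identifies the label.

### B. The Rate Region at Vanishing Semantic Distortion

If every agent in $\mathcal B$ is blind, let
$$\Phi_{\mathcal B}(r)=\frac12\log\Big(1+P\sum_{i\in\mathcal B}\gamma_i(r_i)\Big).$$
Otherwise let $\Phi_{\mathcal B}(r)=+\infty$.

**Theorem 2.** For arbitrary variances, $(R_1,\dots,R_L,0,\mathbf D)$ is admissible if and only if there are $r_i\ge0$ with $\sigma_i^2e^{-2r_i}\le D_i$ such that
$$\sum_{i\in\mathcal A}(R_i-r_i)\ge\big(\eta-\Phi_{\mathcal A^c}(r)\big)^+\tag{3}$$
for every $\mathcal A\subseteq\mathcal L$, including the empty set.

*Proof.* See Appendix B. ∎

For blind agents, (3) has the form of the rate constraints for oblivious relays [10], [11]. Here nothing is hidden from the agents.

### C. Activeness of the Constraints and the Value of Detection

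**Corollary 1.** Let $0<D_i\le\sigma_i^2$ and $r_i^\circ=\frac12\log(\sigma_i^2/D_i)$. Suppose that $\Phi_{\mathcal L}(r^\circ)\ge\eta$, which holds whenever some agent is detecting. Then $R(D_S,\mathbf D)=\eta+\sum_ir_i^\circ$ for every $D_S\ge0$.

*Proof.* An operating point with $r=r^\circ$ and $\Psi\ge\eta$ attains this rate. The Shannon lower bound is $d^{-1}I(S;X_1,\dots,X_L)+\sum_ir_i^\circ$. Its first term tends to $\eta$, because $\eta<\frac12\log(1+P\sum_i\sigma_i^{-2})$. ∎

**Corollary 2.** Let $L\ge2$, $\sigma_i=\sigma$, and $D_i=D\in(0,\sigma^2]$. Then
$$R(0,\mathbf D)=\begin{cases}\eta+\dfrac L2\log\dfrac{\sigma^2}{D},&\eta<\eta_1,\\[8pt] \eta+\dfrac L2\log\dfrac{\sigma^2}{\min\{D,D^\star\}},&\eta_1<\eta<\frac12\log(1+LP/\sigma^2),\end{cases}$$
where $D^\star=\sigma^2\big(1-\sigma^2(e^{2\eta}-1)/(LP)\big)$.

*Proof.* The first line is Corollary 1. For the second, apply (3) with $\mathcal A=\mathcal L$ and $\mathcal A=\emptyset$. By concavity, the average $r$ of the $r_i$ satisfies $\phi(r)\ge\eta$, that is, $\sigma^2e^{-2r}\le D^\star$. Also $\sigma^2e^{-2r}\le D$. Equal $r_i$ attain the resulting bound. ∎

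As $\eta\downarrow\eta_1$, $D^\star$ tends to $\sigma^2(1-1/L)$. At $D=\sigma^2$ the sum rate therefore jumps by $\frac L2\log\frac L{L-1}$, which is one bit per dimension for two agents.

The bounds of [1] suggest that the observation constraints are always active. For $D\le\sigma^2$, this holds here below the threshold. Above it, they are inactive when $D_S=0$ and $D>D^\star$: recovering the label forces the agents to describe their noises.

## IV. Fundamental Limit for Agents That Cannot Detect

We first use a general setting. Let $\Pi$ be any prior on a parameter $\theta$. Given $\theta$, the observations $X_i\sim K_i(\cdot|\theta)$ are independent. They are passed independently through *test channels* $T_i(u|x)$ with finite output alphabets. Write $W_i(u|\theta)=\int T_i(u|x)K_i(dx|\theta)$ and $W=\prod_iW_i$.

Under $\mathbb P_{\Pi'}$, let $\theta\sim\Pi'$ and $U\sim W(\cdot|\theta)$, and define
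$$\imath_{\Pi'}=\log\frac{W(U|\theta)}{\int W(U|\theta')\,\Pi'(d\theta')},\qquad \jmath_i=\log\frac{\sup_xT_i(U_i|x)}{W_i(U_i|\theta)}\ge0 .$$
The first quantity is the information that all outputs carry about $\theta$. The second bounds the information that $U_i$ carries about $X_i$ given $\theta$.

**Theorem 3.** Let $n\ge2$ and $\Lambda\ge1$ be integers with $1+\log(n\Lambda)\le n$. For each $i$, let $Q_i$ be a probability measure with $K_i(\cdot|\theta)\ll Q_i$, and let $w_i$ satisfy
$$0\le w_i(x,\theta)\le\min\Big\{\Lambda,\frac{dK_i(\cdot|\theta)}{dQ_i}(x)\Big\}.$$
Suppose that there are at most $e^n$ distinct functions $w_i(x,\cdot)$. Let $\hat\Pi$ be the empirical law of $M$ independent draws from $\Pi$, and put
$$\delta_i(\theta)=1-\int w_i(x,\theta)Q_i(dx),\qquad\delta=\sum_i\int\delta_i\,d(\Pi+\hat\Pi),\qquad\kappa=(2L+2)\log n.$$
With probability at least $1-e^{-n}$, the following holds simultaneously for all test channels, all $y\in\mathbb R$ and all $y_i\in[0,\infty]$:
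$$\mathbb P_{\hat\Pi}\{\imath_{\hat\Pi}\ge y,\ \jmath_i\le y_i\ \forall i\}\le\mathbb P_{\Pi}\{\imath_\Pi\ge y-\kappa,\ \jmath_i\le y_i+\kappa\ \forall i\}+O\Big(\delta+\frac1n+n^4\sqrt{\frac\Lambda M}\Big).$$
The implied constant depends only on $L$.

*Proof.* See Appendix C. ∎

The error involves $\Lambda$ rather than $\Lambda^L$, so the theorem applies even when the agents could identify the label together. The proof replaces each test channel by a sketch of $O(n^5\Lambda)$ bits. When this is much smaller than $M$, the sketches are too short to be fitted to the centers. The argument combines the random threshold of rejection sampling [16], Maurey's empirical approximation [14], and the counting principle of sample compression [15].

Now return to $X_i=\theta+N_i$. Put $\hat N_i=\mathbb E[N_i|U_i,\theta]$ and $s_i=d^{-1}\mathbb E[\|N_i\|^2|U_i,\theta]$.

**Lemma 1.** Suppose that $\mathbb E\|\theta\|^2=O(d)$. Uniformly over test channels, and for $i\ne j$,
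$$\mathbb E|s_i-\sigma_i^2|=O(d^{-1/2}),\qquad \mathbb E|\langle\theta,\hat N_i\rangle|+\mathbb E|\langle\hat N_i,\hat N_j\rangle|=O(\sqrt d).$$
Moreover, $\|\hat N_i\|^2/d\le s_i(1-e^{-2\jmath_i/d})$.

**Proposition 1.** Let $\mathcal B$ be a set of blind agents, and let $\theta=\mu_S$. For typical centers, uniformly over all test channels,
$$\frac1d\log\big(M\,\mathbb P(S|U_{\mathcal B})\big)\le\Phi_{\mathcal B}(\jmath/d)+o_P(1).$$

*Proof of Lemma 1 and Proposition 1.* See Appendix D. ∎

For a Gaussian $\theta$, the corresponding inequality between mutual informations is Oohama's lemma [4]. We need a form that holds realization by realization, because a code may let the decoder identify the label on only part of the probability space.

## V. An Optimal Coding Scheme

Fix an allowed pair $(r,g)$ and abbreviate $v_i=v_i(r_i)$ and $\gamma_i=\gamma_i(r_i)$. Agent $i$ uses the test channel
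$$U_i=\sqrt{\gamma_i}\,X_i+(\sqrt{g_i}-\sqrt{\gamma_i})\,\mu_{\tilde S_i}+e^{-r_i}Z_i,\tag{4}$$
where $\tilde S_i$ is its local decision and $Z_i$ is an independent standard Gaussian vector. If $g_iv_i>1$, it uses $1/v_i$ in place of $g_i$ in (4). It then appends $\sqrt{g_i-1/v_i}\,\mu_{\tilde S_i}+Z_i'$, with $Z_i'$ another independent standard Gaussian vector. The outputs are conveyed by Berger–Tung coding.

For a blind agent the middle term of (4) vanishes, so it compresses as if its source were Gaussian. A detecting agent reweights the detected center against the residual. For large $g_i$ this conveys the whole label, as in the detect-and-compress proposal of [1].

**Proposition 2.** For every allowed pair, the distortions in (2) are admissible with any rates satisfying
$$\sum_{i\in\mathcal A}(R_i-r_i)\ge\min\{\eta,\Psi\}-\min\{\eta,\Psi_{\mathcal A^c}(g)\}\qquad\text{for all }\mathcal A\subseteq\mathcal L.\tag{5}$$
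Some such rates have the sum given in (2).

*Proof.* See Appendix E. ∎

## VI. Conclusion

For high-dimensional mixtures with random centers, we have determined the semantic-aware sum rate of identical agents with equal MSE targets, on both sides of the detection threshold. Below the threshold, an agent can choose separately how well to describe the center and its noise. Above it, the two are tied as for a Gaussian source.

The results do not settle the scalar mixture of [1], correlated noises, or the critical values $\eta=\eta_i$. Outside Corollary 1, they also leave open unequal variances or targets when some agent is blind and $D_S>0$.

## Appendix A: Proof of Theorem 1

The direct part follows from Proposition 2 and time sharing. For the converse, fix an admissible tuple. For each large $d$, choose typical centers and a code whose performance is at most that tuple plus $o(1)$.

**Step 1: reduction to one sample.** As in [6], [13], we condition on the other labels. Let $\tau$ be an independent uniform time, and drop it from the subscripts of $S_\tau$, $X_{i,\tau}$ and $\hat X_{i,\tau}$. Put
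$$G=(\tau,(S_{\tau'})_{\tau'\ne\tau}),\qquad Y=(\tau,C),\qquad r_i=d^{-1}I(X_i;C_i|S,G).$$
The variable $G$ is independent of $(S,X_1,\dots,X_L)$. Given $G$, the messages are outputs of independent test channels $T_i^G$ applied to the $X_i$.

The messages are independent given $S^k$, so
$$kd\sum_{i\in\mathcal A}R_i\ge H(C_{\mathcal A}|C_{\mathcal A^c})=I(S^k;C_{\mathcal A}|C_{\mathcal A^c})+\sum_{i\in\mathcal A}H(C_i|S^k).$$
Independence over time gives
$$H(C_i|S^k)\ge kdr_i,\qquad I(S^k;C)\ge kI(S;Y),\qquad I(S^k;C_{\mathcal A^c})\le kI(S;C_{\mathcal A^c}|G).$$
Logarithmic loss is at least conditional entropy. Hence the code satisfies
$$d\sum_{i\in\mathcal A}(R_i-r_i)\ge\big(I(S;Y)-I(S;C_{\mathcal A^c}|G)\big)^+,\qquad dD_S\ge\log M-I(S;Y).\tag{6}$$

To relate $r_i$ to $\jmath_i$, refine each message to $U_i=(C_i,J_i)$, where
$$J_i=\Big\lceil\Big(\log\frac{T_i^G(C_i|X_i)}{\mathbb P(C_i|G)}\Big)^+\Big\rceil .$$
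Given $G$, this is again a test channel with finitely many outputs. Define $\jmath_i$, $\hat N_i$ and $s_i$ from it, and put $\rho_i=\jmath_i/d$.

At every input, the output $(c,j)$ has probability at most $e^j\mathbb P(c|G)$. The negative part of an information density has mean at most one, so
$$\mathbb EJ_i\le I(X_i;C_i|G)+2=I(S;C_i|G)+dr_i+2=O(d).$$
In particular $H(J_i)=O(\log d)$. It follows that
$$\mathbb E\jmath_i\le\mathbb EJ_i-H(C_i|G)+H(C_i|S,G)+H(J_i)\le dr_i+O(\log d).\tag{7}$$

Define
$$p=d^{-1}\log\big(M\,\mathbb P(S|Y)\big),\qquad\Delta_i=d^{-1}\mathbb E\big[\|X_i-\hat X_i\|^2\,\big|\,S,G,U\big].$$
By (6) and (7), up to $o(1)$,
$$(R,D_S,\mathbf D)\ \text{ dominates }\ \mathbb E\Big(p+\sum_i\rho_i,\ \eta-p,\ \Delta_1,\dots,\Delta_L\Big).\tag{8}$$

**Step 2: few centers lie near any small subspace.** Fix $s\in(0,1)$. We claim that, for typical centers, every subspace $\mathcal H$ of dimension at most $L$ satisfies
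$$\#\{m:\sin\angle(\mu_m,\mathcal H)\le s\}\le\exp\big(d(\eta+\log s)^++o(d)\big).\tag{9}$$
For a fixed $L$-dimensional subspace, the squared sine has law $\mathrm{Beta}(\frac{d-L}2,\frac L2)$. The count at level $s+1/d$ is therefore binomial with mean $e^{d(\eta+\log s)+o(d)}$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. Take $x$ to be the larger of that value and $d^2$. A union bound over a $1/d$-net of the rank-$L$ projections, of size $e^{O(d\log d)}$, proves (9).

Now let $\mathcal H=\mathrm{span}(\hat X_1,\dots,\hat X_L)$, which is a function of $Y$, and let $\beta=\sin\angle(\mu_S,\mathcal H)$. A label with $p\le x$ has posterior probability at most $e^{dx}/M$. Thus (9) gives
$$\mathbb P\{\beta\le s,\ p\le x\}\to0\qquad\text{whenever }x<\min\{\eta,-\log s\}.\tag{10}$$

**Step 3: the distortions.** Let $\mathbf e$ be a unit vector orthogonal to $\mathcal H$ with $\langle\mathbf e,\mu_S\rangle=\beta\|\mu_S\|$. Put $\hat v_i=\|\hat N_i\|^2/d$. Then
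$$\Delta_i=s_i-\hat v_i+d^{-1}\|\mu_S+\hat N_i-\hat X_i\|^2\ge s_i-\hat v_i+d^{-1}\langle\mathbf e,\mu_S+\hat N_i\rangle^2 .$$

We have $p\le d^{-1}\log M$ and $\mathbb P\{p\le-x\}\le e^{-dx}$, so $p$ is uniformly integrable. The variables $\rho_i$ and $\Delta_i$ are nonnegative with bounded means. Pass to a subsequence along which $p,\beta,\rho_i,\Delta_i$ and the Gram matrix of $\mathbf e$, $\mu_S/\sqrt d$ and the $\hat N_i/\sqrt d$ converge jointly in law.

From now on, the same symbols denote the limits. Fatou's lemma preserves (8). Almost surely $0\le p\le\eta$. By (10) with rational $s$ and $x$, also $\beta\ge e^{-p}$ whenever $p<\eta$.

By (1) and Lemma 1, the last $L+1$ vectors are orthogonal in the limiting Gram matrix. Their squared lengths are $P$ and $\hat v_i\le v_i(\rho_i)$. Bessel's inequality gives numbers $\alpha_i\ge0$ with $\sum_i\alpha_i^2\le1-\beta^2$ and
$$\Delta_i\ge\sigma_i^2-\hat v_i+\Big[\big(\beta\sqrt P-\alpha_i\sqrt{\hat v_i}\big)^+\Big]^2 .$$
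The right side decreases in $\hat v_i$, so we may replace $\hat v_i$ by $v_i(\rho_i)$.

If $p<\eta$, then $\sum_i\alpha_i^2e^{2p}\le e^{2p}-1$. We can therefore choose $g_i\ge\alpha_i^2e^{2p}/P$ with $\Psi(g)=p$. This gives
$$\Delta_i\ge\sigma_i^2e^{-2\rho_i}+Pe^{-2p}\Big[\big(1-\sqrt{g_iv_i(\rho_i)}\big)^+\Big]^2 .\tag{11}$$
If $p=\eta$, choose any $g$ with $\Psi(g)=\eta$, and use only $\Delta_i\ge\sigma_i^2e^{-2\rho_i}$. In both cases, the random tuple in (8) dominates the operating point of $(\rho,g)$.

In case a) every pair is allowed. The random tuple then lies in $\mathcal R^\star$, and so does its mean. This proves case a).

**Step 4: identical blind agents.** Before the limit, $Y$ is a function of $(G,U)$, so $\mathbb E[\mathbb P(S|Y)/\mathbb P(S|G,U)]\le1$. Use Markov's inequality, and apply Proposition 1 conditionally on $G$. In the limit this gives
$$p\le\Phi_{\mathcal L}(\rho)\le\phi(r),\qquad r:=L^{-1}\sum_i\rho_i,$$
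where the second inequality is concavity. Let $\bar\Delta=L^{-1}\sum_i\Delta_i$. It suffices to show that $(Lr+p,\eta-p,\bar\Delta)$ dominates an allowed operating point with equal parameters.

If $p=\eta$, then $\phi(r)\ge\eta$ and $\bar\Delta\ge\sigma^2e^{-2r}$, so the common parameter $r$ works.

If $p<\eta$, put $x=1-e^{-2r}$ and $y=\sigma^2L^{-1}\sum_ig_i=\sigma^2(e^{2p}-1)/(LP)$. Then $y\le x<1$. Average (11) using Jensen's inequality and Cauchy–Schwarz, and then use $(1-\sqrt{xy})^2\ge(1-x)(1-y)$:
$$\bar\Delta\ge\sigma^2(1-x)+Pe^{-2p}(1-\sqrt{xy})^2\ge e^{-2r}\Big[\Big(1-\frac1L\Big)\sigma^2+\Big(P+\frac{\sigma^2}L\Big)e^{-2p}\Big]=:F(r,p).$$
The derivative of $F$ in the direction $(-1,L)$ is
$$2e^{-2r}(1-1/L)\big[\sigma^2-(LP+\sigma^2)e^{-2p}\big],$$
which is nonpositive while $p\le\phi(r)$. Move in this direction until reaching $(r',p')$ with $p'=\phi(r')$. This happens with $r'\ge0$, because $\phi(0)=0$. Then $Lr'+p'=Lr+p$, $p'\ge p$, and
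$$\bar\Delta\ge F(r',\phi(r'))=\sigma^2e^{-2r'}+Pe^{-4r'-2\phi(r')}.$$
So the common parameter $r'$ works, whether or not $\phi(r')<\eta$. Taking means proves case b). ∎

## Appendix B: Proof of Theorem 2

For the direct part, give each detecting agent a $g_i$ with $\Psi_{\{i\}}(g)>\eta$. Condition (3) for $\mathcal A=\emptyset$ then gives $\Psi\ge\eta$, and (5) becomes (3).

For the converse, use Step 1 of Appendix A. Let $\mathcal B$ consist of blind agents. The information density in Proposition 1 is at most $\log M$, so we may take expectations there. Together with (7) and the monotonicity and concavity of $\Phi_{\mathcal B}$, this gives
$$d^{-1}I(S;C_{\mathcal B}|G)\le d^{-1}I(S;U_{\mathcal B}|G)\le\mathbb E\,\Phi_{\mathcal B}(\rho)+o(1)\le\Phi_{\mathcal B}(r)+o(1).$$
For other sets $\mathcal B$ the bound is trivial. Since $D_S\to0$, (6) yields (3) up to $o(1)$.

Given $(S,G)$, the other messages are independent of $(X_i,C_i)$. Therefore
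$$dr_i=I(X_i;C|S,G)\ge h(N_i)-h(X_i-\hat X_i)\ge\frac d2\log\frac{\sigma_i^2}{D_i+o(1)} .$$
The rates and the $r_i$ are bounded. Passing to a subsequence along which they converge completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Step 1: sketches.** Consider one agent and omit its index. Put $q(u)=\int T(u|x)Q(dx)$, and discard outputs with $q(u)=0$. Define
$$\nu_u(dx)=\frac{T(u|x)Q(dx)}{q(u)},\qquad t_u(\theta)=\frac{W(u|\theta)}{q(u)},\qquad\tilde t_u(\theta)=\int w(x,\theta)\,\nu_u(dx).$$
Then $\tilde t_u\le\min\{t_u,\Lambda\}$ and $\sum_uq(u)\tilde t_u(\theta)=1-\delta_i(\theta)$.

A *record* is a tuple $\omega=(a,u,x_1,\dots,x_{m_a})$ with $1\le a\le n\Lambda$ and $m_a=\lceil n^3\Lambda/a\rceil$. The measure $\lambda$ on records gives mass $1/n$ to each integer $a$. Given $a$, it draws $u\sim q$ and then the $x_j$ independently from $\nu_u$. Define
$$B_\omega=\{\theta:\tilde t_u(\theta)\ge a/n\},\qquad \hat B_\omega=\Big\{\theta:\frac1{m_a}\sum_jw(x_j,\theta)\ge a/n\Big\}.$$

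Fix $\theta$ and $u$, and put $z=n\tilde t_u(\theta)$. The sample mean has variance at most $\Lambda\tilde t_u/m_a\le za/n^4$. By Chebyshev's inequality, the two sets disagree at $\theta$ with probability at most
$$\frac{za}{n^2(a-z)^2}\le\frac{z^2}{n^2(a-z)^2}+\frac z{n^2|a-z|}.$$
At most $3+2z/n$ values of $a$ satisfy $|a-z|\le1+z/n$. Over the remaining values, the two terms sum to at most $4z/n$ and $2z/n$, respectively. The total is at most $3+8\tilde t_u(\theta)$. Averaging over $u$ gives, for every $\theta$,
$$\lambda\{\omega:\theta\in B_\omega\triangle\hat B_\omega\}\le11/n.\tag{12}$$

**Step 2: records in the true experiment.** Given $(\theta,U)$, draw $V$ uniformly on $(0,1)$ and set $a=\lceil nVt_U(\theta)\rceil$. If $a\le n\tilde t_U(\theta)$, complete the record by sampling from $\nu_U$.

Each pair $(a,u)$ with $a\le n\tilde t_u(\theta)$ occurs with probability $q(u)/n$. So, given $\theta$, completed records have the sub-probability law $\mathbf 1\{\theta\in B_\omega\}\lambda(d\omega)$. Its mass lies between $1-\delta_i(\theta)-1/n$ and $1$.

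Do this independently for all agents. From now on, $\omega=(\omega_1,\dots,\omega_L)$, $\lambda$ is the product measure, $B_\omega=\bigcap_iB_{\omega_i}$, and $\hat B_\omega=\bigcap_i\hat B_{\omega_i}$.

Call an outcome *regular* if every record is completed, $\theta\in\hat B_\omega$, and every $V_i\ge1/n$. Under either prior $\Pi'\in\{\Pi,\hat\Pi\}$, irregular outcomes have probability $O(\delta+1/n)$. On regular outcomes,
$$a_i/n\le t_{u_i}(\theta)\le a_i,\tag{13}$$
and the law of $\omega$ is bounded above by $\Pi'(B_\omega\cap\hat B_\omega)\lambda(d\omega)$.

Call $\omega$ *flagged* if
$$\Pi(\hat B_\omega)\le n^{L+1}e^{-y}\qquad\text{and}\qquad\sup_xT_i(u_i|x)\le e^{y_i}a_iq_i(u_i)\ \text{ for all }i.\tag{14}$$
Put $f(\theta)=\lambda\{\omega\text{ flagged}:\theta\in\hat B_\omega\}$. Also put $\zeta_{\Pi'}(u)=\int\prod_it_{u_i}\,d\Pi'$, so that $e^{\imath_{\Pi'}}=\prod_it_{u_i}(\theta)/\zeta_{\Pi'}(u)$. We compare the two probabilities in the theorem through $\int f\,d\hat\Pi$ and $\int f\,d\Pi$.

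**Step 3: the empirical prior.** Take a regular outcome with $\imath_{\hat\Pi}\ge y$ and all $\jmath_i\le y_i$. By (13), the second condition in (14) holds. Markov's inequality and (13) give
$$\hat\Pi(B_\omega)\le\zeta_{\hat\Pi}(u)\prod_i(n/a_i)\le n^Le^{-y}.$$
If $\omega$ is not flagged, it follows that $\hat\Pi(B_\omega)\le\Pi(\hat B_\omega)/n$. By (12), regular outcomes with this property have probability at most
$$n^{-1}\int\Pi(\hat B_\omega)\,d\lambda\le n^{-1}(1+11/n)^L.$$
The left side of the theorem is thus at most $\int f\,d\hat\Pi+O(\delta+1/n)$.

**Step 4: changing the prior.** For each $i$ and $a$, independently draw one record $\omega_{i,a}$ with first coordinate $a$, as in Step 1. Let
$$b(\theta)=n^{-L}\,\#\big\{(a_1,\dots,a_L):\ \omega=(\omega_{i,a_i})_i\text{ is flagged and }\theta\in\hat B_\omega\big\}.$$
Then $\mathbb Eb(\theta)=f(\theta)$ for every $\theta$.

Moreover, $b(\theta)$ is at most the product of the independent variables $n^{-1}\#\{a:\theta\in\hat B_{\omega_{i,a}}\}$. Each has mean at most $1+11/n$ and variance at most its mean. Hence $\mathbb Eb(\theta)^2=O(1)$, and
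$$f(\theta)-O(1/n)\le\mathbb E\min\{b(\theta),n\}\le f(\theta).\tag{15}$$

Let $\mathcal F$ be the set of all functions $\min\{b,n\}$ that arise from any test channels, thresholds and records. Such a function is determined by:

- the functions $w_i(x,\cdot)$ at the $L\sum_am_a\le2Ln^4\Lambda$ sampled points, which fix every $\hat B_\omega$;
- one bit for each $(i,a)$, recording the second condition in (14);
- the position of the first threshold in (14) among the $(n\Lambda)^L$ numbers $\Pi(\hat B_\omega)$.

Thus $\log|\mathcal F|=O(n^5\Lambda)$, and $\mathcal F$ does not depend on the $M$ draws. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-n}$,
$$\sup_{\varphi\in\mathcal F}\int\varphi\,d(\hat\Pi-\Pi)\le n\sqrt{\frac{\log|\mathcal F|+n}{2M}} .$$
Fix $\hat\Pi$ in this event, and then fix any test channels and thresholds. Averaging over the records and using (15) gives
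$$\int f\,d\hat\Pi\le\int f\,d\Pi+O\big(1/n+n^4\sqrt{\Lambda/M}\big).$$

**Step 5: the prior $\Pi$.** By (12) and Step 2,
$$\int f\,d\Pi\le\mathbb P_\Pi\{\text{regular and flagged}\}+O(1/n).$$
On this event, (13) and (14) give $\jmath_i\le y_i+\log n$. If also $\imath_\Pi<y-\kappa$, then $\zeta_\Pi(u)>e^{\kappa-y}\prod_i(a_i/n)$, and so
$$\Pi(\hat B_\omega)\le\frac{\zeta_\Pi(u)}{n\prod_ia_i}.$$
Since $\sum_u\zeta_\Pi(u)\prod_iq_i(u_i)=1$, regular outcomes with this property have probability at most
$$\frac1n\Big(\frac1n\sum_{a=1}^{n\Lambda}\frac1a\Big)^L\le\frac1n .$$
Combining Steps 3–5 proves the theorem. ∎

## Appendix D: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** The estimate for $s_i$ follows from Jensen's inequality and the variance of $\|N_i\|^2$. Given $\theta$, the vectors $\hat N_i$ are independent and centered, with covariances at most $\sigma_i^2I_d$. The inner products therefore have second moments $O(d)$.

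Given $(U_i,\theta)$, the density of $N_i$ is at most $e^{\jmath_i}$ times its Gaussian density. Bounding the entropy of this conditional law from below and above gives
$$-\jmath_i+\frac d2\log(2\pi\sigma_i^2)+\frac{ds_i}{2\sigma_i^2}\le\frac d2\log\Big(2\pi e\big(s_i-\|\hat N_i\|^2/d\big)\Big).$$
Since $e^{x-1}\ge x$, we obtain $s_i-\|\hat N_i\|^2/d\ge s_ie^{-2\jmath_i/d}$. ∎

**Proposition 1.** Keep only the agents in $\mathcal B$ and write $\Phi=\Phi_{\mathcal B}$. This function is continuous on $[0,\infty]^{\mathcal B}$.

*Step 1: the Gaussian prior.* We show that, for fixed $\rho\in[0,\infty]^{\mathcal B}$ and $\epsilon>0$, uniformly over test channels,
$$\mathbb P_\Pi\{\imath_\Pi\ge d(\Phi(\rho)+\epsilon),\ \jmath_i\le d\rho_i\ \forall i\}\to0.\tag{16}$$
Choose $\epsilon'>0$ so that $\Phi':=\Phi(\rho+\epsilon'\mathbf 1)\le\Phi(\rho)+\epsilon-2\epsilon'$. Let $\chi\in[0,1]$ be a fixed smooth function of $(\imath_\Pi/d,\jmath/d)$ with bounded derivatives. Choose it to equal one on the event in (16), and to vanish unless $\imath_\Pi/d\ge\Phi'+\epsilon'$ and all $\jmath_i/d\le\rho_i+\epsilon'$.

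Differentiation in $\theta$ gives $\nabla\log W_i=\hat N_i/\sigma_i^2$. Hence $\mathbb E\|\nabla\chi\|^2=O(1/d)$, and the posterior density $\psi_U$ of $\theta$ has score
$$\xi=\nabla\log\psi_U(\theta)=-\theta/P+\sum_i\hat N_i/\sigma_i^2 .$$
Put $\alpha=Pe^{-2\Phi'}$. Lemma 1 gives $\mathbb E[\chi^2\|\xi\|^2]\le(d/\alpha)\mathbb E\chi^2+O(\sqrt d)$.

The Euclidean logarithmic Sobolev inequality [17] states that, for $\varphi\in H^1(\mathbb R^d)$ and $\alpha>0$,
$$\int\varphi^2\log\frac{\varphi^2}{\|\varphi\|_2^2}\le2\alpha\int\|\nabla\varphi\|^2-\frac d2\log(2\pi e^2\alpha)\int\varphi^2 .$$
Apply it to $\varphi=\chi\sqrt{\psi_u}$ and average over $u$. Using $\|\varphi\|_2\le1$ and $\chi^2\log\chi^2\ge-1$, we get
$$\begin{aligned}\mathbb E[\chi^2\log\psi_U(\theta)]&\le1+\frac\alpha2\mathbb E\|\chi\xi+2\nabla\chi\|^2-\frac d2\log(2\pi e^2\alpha)\,\mathbb E\chi^2\\&\le-\frac d2\log(2\pi e\alpha)\,\mathbb E\chi^2+O(\sqrt d).\end{aligned}$$
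On the other hand, $\log\psi_U(\theta)=\imath_\Pi-\frac d2\log(2\pi eP)$ up to an error of order $\sqrt d$ in $L^1$. Therefore
$$\epsilon'd\,\mathbb E\chi^2\le\mathbb E[\chi^2(\imath_\Pi-d\Phi')]\le O(\sqrt d),$$
which proves (16).

*Step 2: the hypotheses of Theorem 3.* Choose $\eta'$ with $\max_{i\in\mathcal B}\eta_i<\eta'<\eta$. Take
$$\Lambda=\lceil e^{d\eta'}\rceil,\qquad n=d^2,\qquad Q_i=\mathcal N(0,(P+\sigma_i^2)I_d),$$
and let $\ell_i=dK_i/dQ_i$. Tile $[-d,d)^d$ by cubes of side $d^{-2}$. Let $w_i(x,\theta)$ be the smaller of $\Lambda$ and the infimum of $\ell_i(\cdot,\theta)$ over the cube containing $x$. Outside the box, let it be zero. For large $d$ there are at most $(2d^3)^d+1\le e^n$ such functions.

Under $\Pi$, with probability tending to one, $\|\theta\|$ and $\|X_i\|$ are $O(\sqrt d)$ and $\ell_i(X_i,\theta)\le\Lambda$. In that case $\log\ell_i(\cdot,\theta)$ varies by $O(1/d)$ over the cube of $X_i$. Thus $\int\delta_i\,d\Pi=\mathbb E[1-w_i/\ell_i]\to0$. By Markov's inequality, $\delta\to0$ for typical centers. The error in Theorem 3 therefore vanishes, and $\kappa=o(d)$.

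*Step 3: conclusion.* Theorem 3 transfers (16) to $\hat\Pi$, for every fixed $\rho$ and $\epsilon$. The shifts by $\kappa$ are absorbed by the continuity of $\Phi$.

Choose a finite grid in $[0,\infty]$ containing $\infty$, so fine that rounding every coordinate upward increases $\Phi$ by at most $\epsilon$. A union bound over the grid gives
$$\mathbb P_{\hat\Pi}\{\imath_{\hat\Pi}/d\ge\Phi(\jmath/d)+2\epsilon\}\to0.$$
Finally, $\imath_{\hat\Pi}=\log(M\,\mathbb P(S|U_{\mathcal B}))$. ∎

## Appendix E: Proof of Proposition 2

We use the Berger–Tung theorem [3], extended to Euclidean alphabets by the usual quantization. For fixed $d$ and fixed centers, it says that rates satisfying
$$d\sum_{i\in\mathcal A}R_i>I(X_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c})\qquad\text{for all nonempty }\mathcal A$$
approach the distortions of any reconstructions computed from $U$. By increasing the parameters slightly and using closedness, we may assume $\Psi\ne\eta$.

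**Ideal decisions.** First replace every $\tilde S_i$ by $S$. Then (4) reads $U_i=\sqrt{g_i}\,\mu_S+\tilde N_i$, where $\tilde N_i=\sqrt{\gamma_i}N_i+e^{-r_i}Z_i$ is standard Gaussian. Also $I(X_i;U_i|S)=dr_i$. As an observation of $S$, $U_{\mathcal B}$ is equivalent to a single Gaussian channel with gain $(\sum_{i\in\mathcal B}g_i)^{1/2}$ and unit noise. For typical centers,
$$d^{-1}I(S;U_{\mathcal B})\to\min\{\eta,\Psi_{\mathcal B}(g)\}.$$
The upper bound follows from $H(S)=\log M$ and the capacity formula. For the lower bound, split the labels into groups of any smaller rate. Apply the random coding theorem and Fano's inequality given the group.

The Berger–Tung conditions thus converge to (5). The posterior of $S$ given $U$ attains $D_S=(\eta-\Psi)^+$.

For the observations, use $\hat X_i=\sqrt{v_i}\,U_i+(1-\sqrt{g_iv_i})\hat\mu$. If $g_iv_i>1$, use the first component of $U_i$ and replace $g_i$ by $1/v_i$ in this formula. The error is
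$$(N_i-\sqrt{v_i}\,\tilde N_i)+(1-\sqrt{g_iv_i})^+(\mu_S-\hat\mu).$$
The first term is independent of $(S,U)$ and has variance $\sigma_i^2e^{-2r_i}$ per coordinate. If $\Psi<\eta$, the linear estimate $\hat\mu$ has MSE tending to $Pe^{-2\Psi}$. If $\Psi>\eta$, the decoded center has vanishing MSE by (1). This gives (2).

**Actual decisions.** Let $E=0$ if all detecting agents decide correctly. Otherwise let $E$ list $S$ and their decisions. Then $\mathbb P\{E\ne0\}\to0$ and $H(E)=o(d)$.

Given $E$, the actual and ideal outputs differ by known shifts. Each of $I(S,X_{\mathcal L};U_{\mathcal A}|U_{\mathcal A^c})$ and $H(S|U)$ therefore changes by at most $2H(E)$. For the actual outputs, the first of these equals $I(X_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c})$. By (1), the reconstruction errors have fourth moments $O(d^2)$, so the event $E\ne0$ contributes $o(1)$ to each normalized MSE.

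**Sum rate.** The quantity $\min\{\eta,\Psi_{\mathcal B}(g)\}$ is a concave function of $\sum_{i\in\mathcal B}g_i$. Hence the rates
$$R_j=r_j+\min\{\eta,\Psi_{\{1,\dots,j\}}(g)\}-\min\{\eta,\Psi_{\{1,\dots,j-1\}}(g)\}$$
satisfy (5). Their sum is the rate in (2). ∎
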